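\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{lemma}{\indent\sc Lemma}
\newtheorem{corollary}{\indent\sc Corollary}
\newtheorem{remark}{\indent\sc Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Inference for change-point transformation models when a time-dependent covariate is observed only at sparse visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study right censored transformation models with a covariate threshold when the time-dependent covariates are recorded only at Poisson visits of fixed intensity and their trajectories are not modeled. Outside the Cox model, the hazard depends on the entire unobserved path. We show that the bias from carrying the last observation forward is removed exactly by a differential operator with one factor per visit. If the paths have bounded $p$-variation for some $p<2$, this yields root-$n$ consistent, asymptotically normal estimators of the regression parameters and the baseline for every analytic transformation. The value $2$ is critical. For the inverse Gaussian and concave Box--Cox families, the minimax rate is $n^{-2/(p+2)+o(1)}$ when $p\geq2$, whereas for the odds-rate family the exponent remains $1/2$. The threshold can be estimated at rate $n$ in all of these cases. If the number of visits is bounded instead of Poisson, the inverse Gaussian and concave Box--Cox models are not identifiable.
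\end{abstract}

\section{Introduction}
A transformation model for a failure time $T$, given a covariate process $Z=(Z_1,Z_2)$ in $\re^d$ and a scalar baseline covariate $Y$, specifies that
\begin{equation}\label{e.model}
P[T>t\,|\,Z,Y]=\Lambda(H(t)),\qquad H(t)=\int_0^te^{r(s)}dA(s),
\end{equation}
where $\Lambda=e^{-G}$ is known and the baseline $A$, with density $a$, is unknown. Kosorok and Song \cite{ks}, building on the work of Pons \cite{p03} for the Cox model, let the regression effect change at an unknown threshold $\zeta$:
\begin{equation}\label{e.r}
r(s)=\beta'Z(s)+[\alpha+\eta'Z_2(s)]\ind\{Y>\zeta\}.
\end{equation}
They proved that nonparametric maximum likelihood estimates $\zeta$ at rate $n$ and the other parameters at rate $\sqrt n$.

Their likelihood, like those of \cite{klf04,zl07}, needs each subject's covariate at every failure time for which that subject is at risk. A biomarker, however, is usually measured at a few clinic visits. Prompted by a referee, Kosorok and Song raise this difficulty in their sections~2 and~9. They warn that carrying the last observation forward need not be valid, and leave the problem open. Our goal is to find out what can be estimated, and how fast, when the expected number of visits per subject is fixed and the law of the path is unspecified.

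The hazard in~(\ref{e.model}) is $\dot G(H(t))e^{r(t)}a(t)$. In the Cox model $\dot G=1$, and only the current value of $Z$ is missing. For a nonlinear $G$, the hazard involves a function of an integral over the whole past, and a few visits cannot determine that integral.

The bias from carrying values forward in the Cox model is documented in \cite{al03,jcz20}. Joint modeling and conditional score methods \cite{wt97,td01,dgm06} avoid it by imposing a parametric form on the trajectories or their transitions. Kernel weighting needs no such form. It was developed for the Cox model in \cite{cczf15} and for transformed hazards models in \cite{sszc25}, and converges more slowly than $\sqrt n$. Those two papers allow more general visit processes than we do, but their hazards depend only on the current covariate value, so that one nearby visit is an adequate substitute. We know of no earlier rate result for~(\ref{e.model}) with a nonlinear $G$ and sparsely observed, unmodeled paths.

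This paper makes three contributions. First, we give an explicit, exactly unbiased estimator of any analytic function of $H(t)$ from one subject's visits. Its variance is finite if the path has finite $p$-variation with $p<2$. Second, we use it to recover both rates of \cite{ks}, with confidence intervals and a test for the presence of a change-point. This holds for every analytic $\dot G$, and it includes the paths of bounded variation ($p=1$) assumed in \cite{ks}. Third, we show that $p=2$ is a boundary for all methods. For a class of transformations containing the inverse Gaussian frailty model, and for smooth baselines, the minimax rate is
\[
n^{-\min\{1/2,\;2/(p+2)\}+o(1)}.
\]
If $\dot G$ is rational, as in the proportional odds model, the exponent is $1/2$ for every $p$. Thus gamma and inverse Gaussian frailties, which share one asymptotic theory under complete observation, have different rates under sparse observation.

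The unbiasedness identity descends from the Poisson estimator of an exponential functional \cite{w87,bprf06}. It is also an analogue, without diffusion, of the schemes of \cite{bk15,htt17}, which freeze coefficients between Poisson times. There the diffusion absorbs the derivatives that arise. Here they fall on $\dot G$, which is why $p$-variation matters. Corrected estimating functions are familiar from measurement error models \cite{s89}. Our minimax argument follows the pairing of polynomial approximation with moment matching in \cite{lns99,cl11}, but the exponent here is determined by rational approximation.

Section~2 gives the assumptions and section~3 the estimators. Consistency and the rate for the threshold are in section~4. Root-$n$ inference is in section~5 and the minimax rate in section~6. Section~7 discusses other visit processes and what remains open. All proofs are collected in section~8.

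\section{The data and the model assumptions}
Follow-up ends at time $1$. Let $C\leq1$ be a censoring time, $V=T\wedge C$ and $\delta=\ind\{T\leq C\}$. For each of $n$ independent and identically distributed subjects, we observe $(V,\delta,Y)$, the baseline value $Z(0)$, and the pairs $(t,Z(t))$ for the visit times $t<V$.

Put $\gamma=(\alpha,\eta',\beta')'$, $\psi=(\gamma,a)$ and $\|\psi\|_\infty=|\gamma|+\sup|a|$. For a regime $j\in\{0,1\}$, define
\[
X^j=(j,jZ_2',Z')',\quad g^j_\psi=e^{\gamma'X^j}a,\quad
H^j_\psi(t)=\int_0^tg^j_\psi(s)ds,\quad \lambda^j_\psi=\dot G(H^j_\psi)g^j_\psi .
\]
True values have subscript $0$. The superscript is dropped when the regime is understood, the default being $j=\ind\{Y>\zeta_0\}$. The $p$-variation of a function $z$ on $[0,t]$ is
\[
v_p(z;t)=\sup\Big(\sum_i|z(t_i)-z(t_{i-1})|^p\Big)^{1/p},
\]
where the supremum is over partitions of $[0,t]$. Let $\|z\|_{[p]}=\sup|z|+v_p(z;1)$. A path that is H\"older of order $1/p$ has finite $p$-variation, but jumps are also allowed.

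Fix known constants $p\in[1,\infty)$, $\rho>0$, $\zeta_-<\zeta_+$ and $L$. We take $L$ large enough, in terms of $d$ and $\zeta_\pm$, that the model contains the examples in the proof of lemma~\ref{l5}. We assume (\ref{e.model}), (\ref{e.r}) and the following:
\begin{itemize}
\item[A1:] $C$ and $T$ are independent given $(Z,Y)$, and $P[C=1|Z,Y]\geq1/L$.
\item[A2:] $Z$ is left-continuous and $\|Z\|_{[p]}\leq L$.
\item[A3:] The visit times form a Poisson process of rate $3\rho$, independent of $(T,C,Z,Y)$.
\item[B1:] $\zeta_0\in[\zeta_-,\zeta_+]$. On this interval $Y$ has a density between $1/L$ and $L$. Both $P[Y\leq\zeta_-]$ and $P[Y>\zeta_+]$ are at least $1/L$.
\item[B2:] The eigenvalues of $\int_0^1\mathrm{var}[Z(t)|Y]dt$ are at least $1/L$ almost surely.
\item[C1:] $\psi_0\in\Psi=\{\psi:|\gamma|\leq L,\ 1/L\leq a\leq L,\ \mathrm{Lip}(a)\leq L\}$.
\item[C2:] $|\alpha_0|+|\eta_0|\geq1/L$.
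\item[D1:] $G$ has three continuous derivatives on $[0,\infty)$, $G(0)=0$ and $\dot G>0$.
\end{itemize}
Let $\cP_p$ be the class of laws satisfying these conditions. Let $\Psi^\infty$ be the subset of $\Psi$ on which $|a^{(i)}|\leq L^i(i!)^2$ for all $i\geq1$, and let $\cP^\infty_p$ be the corresponding subclass of $\cP_p$.

Apart from A3, these are quantitative counterparts of the conditions in \cite{ks}, with rougher paths allowed and a Lipschitz baseline density required. The rate $\rho$ may be arbitrarily small. Condition~C2 is used only to estimate $\zeta_0$. Individual results use one of the following further conditions:
\begin{itemize}
\item[D2:] $\dot G$ extends holomorphically to a neighborhood of $[0,\infty)$.
\item[D2$'$:] $\Lambda(x)=Ee^{-x\Theta}$ for a positive frailty $\Theta$ with $E\Theta^3<\infty$, and $\cP_p$ is restricted to paths with $v_p(Z;t)\leq Lt^{1/p}$ for all $t$.
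\item[D3:] $\dot G(x)=\int(x+y)^{-1}\mu(dy)$, where $\mu$ is a positive measure on $[y_0,\infty)$ with $y_0>0$ and $\int y^{-1}\mu(dy)<\infty$. On some interval, $\mu$ dominates a positive multiple of Lebesgue measure.
\end{itemize}
Note that D3 implies D2. The standard examples are covered as follows.
\begin{enumerate}
\item The Cox model, the odds-rate family $\Lambda(x)=(1+cx)^{-1/c}$, and the family $\Lambda(x)=(1+2cx+x^2)^{-1}$ of \cite{ks} have rational $\dot G$ and satisfy D2.
\item For $0<\kappa<1$,
\[
(1+x)^{-\kappa}=\frac{\sin\pi\kappa}{\pi}\int_1^\infty\frac{(y-1)^{-\kappa}}{x+y}\,dy .
\]
Hence D3 holds for $\dot G(x)=(1+cx)^{-\kappa}$, $c>0$. These are the concave Box--Cox transformations, or power variance frailties \cite{h86}. The inverse Gaussian frailty has $\kappa=1/2$.
\item Every frailty with a third moment, including the log-normal, is allowed in D2$'$.
\end{enumerate}
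From now on, $c$ and $B$ denote small and large positive constants that may change from line to line. They depend only on $G$ and the fixed constants. In particular $c\leq g^j_\psi\leq B$, so that $H^j_\psi(t)\in[ct,Bt]$. The empirical measure is $\pp_n$, and outer expectations are understood where needed.

\section{Estimation}
Assign each visit at random to one of three groups. This produces independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of rate $\rho$. The third is needed only in section~6.

\subsection{Correcting the carried-forward integral}
Let $t_1<\cdots<t_N$ be the points of $\Pi_1$ before $t$, and put $t_0=0$ and $t_{N+1}=t$. Carrying observations forward replaces $H_\psi(t)$ by
\[
H^\circ_\psi(t)=\sum_{i=0}^Ne^{\gamma'X(t_i)}[A(t_{i+1})-A(t_i)].
\]
Each visit reveals the error in the value that was being carried. Writing $\partial$ for differentiation, define
\begin{equation}\label{e.T}
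\cT_{\psi,t}f=\Big[\prod_{i=1}^N(1+\phi_i\partial)f\Big]\big(H^\circ_\psi(t)\big),\qquad
\phi_i=\frac{a(t_i)}{\rho}\big(e^{\gamma'X(t_i)}-e^{\gamma'X(t_{i-1})}\big).
\end{equation}
With two visits, for example, this is $f+(\phi_1+\phi_2)\dot f+\phi_1\phi_2\ddot f$ evaluated at $H^\circ_\psi(t)$.

\begin{theorem}\label{t1}
The following hold for either regime, all $\psi\in\Psi$ and all $t\in(0,1]$.

(i) If $f$ is holomorphic on a neighborhood of $(0,\infty)$, then $E[\cT_{\psi,t}f\,|Z,Y]=f(H_\psi(t))$.

(ii) Let $p<2$, and assume D2 or D2$'$. Then $|\cT_{\psi,t}\dot G|$ and the Lipschitz constant of $\psi\mapsto\cT_{\psi,t}\dot G$ for $\|\cdot\|_\infty$ are bounded by a function $F_t$ of $(t,N)$ with $\sup_tEF_t^2<\infty$. The same is true for every $p$ if $\dot G$ is replaced by a fixed polynomial.
\end{theorem}

\subsection{The estimators}
The constants $c_*$, $M$ and $\omega$ used here are fixed in lemma~\ref{l1} below. It is enough to estimate $\dot G(H)$ up to a weight, provided the weight can be estimated too. Call a pair of statistics $\hat q_\psi(t),\hat f_\psi(t)$ an \emph{$(\varepsilon,\sigma)$-surrogate}, where $\sigma\geq1$, if it is computed from the regime, $Z(0)$ and the visits in $\Pi_1\cup\Pi_3$ before $t$, and satisfies the following for all $\psi$ and $t$:
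\begin{itemize}
\item[S1:] The conditional means $q_\psi,f_\psi$ given $(Z,Y)$ obey $|q_\psi-1|\leq c_*$ and $|f_\psi-q_\psi\dot G(H_\psi)|\leq\varepsilon$.
\item[S2:] Both statistics, and their Lipschitz constants in $\psi$, are bounded by a function $F_t$ of those visit times alone, with $EF_t^2\leq\sigma^2$.
\end{itemize}
In the setting of theorem~\ref{t1}(ii), the pair $(1,\cT_{\psi,t}\dot G)$ is a $(0,B)$-surrogate. We call it the \emph{exact surrogate}.

The complete data score contains $Z(V)$, which is never observed. We use the recent past as an instrument in its place. With $Z=0$ at negative times, let
\[
\tilde Z(t)=\frac1{\rho\omega}\sum_{s\in\Pi_2\cap[t-\omega,t)}Z(s),\qquad
\bar Z(t)=E[\tilde Z(t)|Z]=\frac1\omega\int_{t-\omega}^tZ(s)ds .
\]
Define $\tilde X$ and $\bar X$ by substituting these for $Z$ in $X$. Fix $\bar p\in(1,2)$, with $\bar p\geq p$ if $p<2$. For a pair $W=(w,h)$, consisting of a vector of the same length as $\gamma$ and a function on $[0,1]$, put
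\[
\|W\|_2^2=|w|^2+\int_0^1h^2,\qquad\|W\|_*=|w|+\|h\|_{[\bar p]},\qquad\cW=\{W:\|W\|_*\leq1\}.
\]
Let $\tilde W(t)=e^{-Mt}[w'\tilde X(t)+h(t)]$ and $\bar W(t)=e^{-Mt}[w'\bar X(t)+h(t)]$.

The regime is known for subjects with $I\equiv\ind\{Y\notin(\zeta_-,\zeta_+]\}=1$. Our estimating function is
\[
U(\psi,W)=I\Big\{\delta\tilde W(V)\hat q_\psi(V)-\frac1\rho\sum_{t\in\Pi_2,\,t<V}\tilde W(t)\hat f_\psi(t)g_\psi(t)\Big\}.
\]
Let $\hat\psi_n=(\hat\gamma_n,\hat a_n)$ be a function of those subjects that minimizes $\sup_{W\in\cW}|\pp_nU(\psi,W)|$ over $\Psi$, to within $1/n$. Put $\hat A_n(t)=\int_0^t\hat a_n$.

The remaining subjects locate the threshold. Let $R_*$ be a fixed polynomial within $\varepsilon_*$ of $\dot G$ on the range of the $H^j_\psi$, where $\varepsilon_*$ is a sufficiently small constant. With $\tilde D_\psi(t)=e^{-Mt}[\alpha+\eta'\tilde Z_2(t)]$, define
\[
K(\psi)=\delta\tilde D_\psi(V)-\frac1{2\rho}\sum_{t\in\Pi_2,\,t<V}\tilde D_\psi(t)\sum_{j=0}^1g^j_\psi(t)\,\cT^j_{\psi,t}R_* .
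\]
Let $\hat\zeta_n$ be the smallest minimizer of $\pp_n[K(\hat\psi_n)\ind\{\zeta_-<Y\leq\zeta\}]$ over $\zeta\in[\zeta_-,\zeta_+]$.

\section{Consistency and the rate for the threshold}
A change in $\log g$ affects the hazard both immediately and through $H$. The discount $e^{-Mt}$ makes the immediate effect dominate. To state this, consider processes $D(t)=b'Z(t)+e(t)$, where $b\in\re^d$ and $e\in L_2[0,1]$ may depend on $Y$. Call $(D,\Xi)$ \emph{admissible} if, for some process $\kappa$ with values in $[1/B_1,B_1]$,
\[
|\Xi(t)-\kappa(t)D(t)|\leq B_1\int_0^t|D(s)|ds .
\]
Let $(g,H,\lambda)$ and $(\check g,\check H,\check\lambda)$ correspond to any two choices of parameter and regime. Then
\[
\lambda-\check\lambda=\dot G(H)(g-\check g)+\check g[\dot G(H)-\dot G(\check H)].
\]
We can therefore fix $B_1$ so that every pair $(\log(g/\check g),\lambda-\check\lambda)$ is admissible. We take $B_1$ large enough that the same holds for every pair $(D,\cL D)$, where $\cL$ is the linearization
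\[
\cL D(t)=\lambda_0(t)D(t)+\ddot G(H_0(t))g_0(t)\int_0^tg_0(s)D(s)ds .
\]

\begin{lemma}\label{l1}
There are positive constants $M,\omega,c_*,c$ such that, for every admissible pair and every process $q$ with $|q-1|\leq c_*$,
\[
E\Big[\int_0^Ve^{-Mt}\{b'\bar Z(t)+e(t)\}q(t)\Xi(t)dt\,\Big|\,Y\Big]\geq c\,(|b|^2+\|e\|_2^2).
\]
\end{lemma}

For a given surrogate, define
\[
\Phi(\psi,W)=E\Big[I\int_0^V\bar Wq_\psi(\lambda_\psi-\lambda_0)dt\Big],\qquad
\Delta(\psi)=\sup_{W\in\cW}|\Phi(\psi,W)|,
\]
and let $u_\psi=(\gamma-\gamma_0,\log(a/a_0))$.

\begin{lemma}\label{l2}
For an $(\varepsilon,\sigma)$-surrogate, $|PU+\Phi|\leq B\varepsilon$ on $\Psi\times\cW$. The class $\{U(\psi,W):\psi\in\Psi,W\in\cW\}$ is Donsker and has a square integrable envelope. Moreover,
\begin{equation}\label{e.basic}
E\Delta(\hat\psi_n)\leq B\Big(\varepsilon+\frac\sigma{\sqrt n}\Big),\qquad
\|u_\psi\|_2^2\leq B\Delta(\psi)\|u_\psi\|_*\quad\mbox{for all }\psi\in\Psi .
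\end{equation}
If $\psi_0\in\Psi^\infty$, the same holds when $\hat\psi_n$ is obtained by minimizing over $\Psi^\infty$.
\end{lemma}

The next theorem requires neither analyticity nor any restriction on $p$.

\begin{theorem}\label{t2}
There are surrogates with $\varepsilon_n+\sigma_n/\sqrt n\to0$. For any such sequence, $\|\hat\psi_n-\psi_0\|_\infty\to0$ in probability and $n(\hat\zeta_n-\zeta_0)=O_P(1)$, both uniformly over $\cP_p$.
\end{theorem}

The rate $n$ cannot be improved, because moving $\zeta_0$ by $1/(2Ln)$ changes the law of a subject by at most $1/(2n)$ in total variation.

\section{Root-$n$ estimation and inference when $p<2$}
Throughout this section, $p<2$, either D2 or D2$'$ holds, and the exact surrogate is used. For $u=(v,\ell)$, define the bilinear form
\[
\cI(W,u)=E\Big[I\int_0^V\bar W\,\cL(v'X+\ell)\,dt\Big],
\]
which takes the place of the information operator. Let $\chi(\psi)$ be either a coordinate of $\gamma$ or $A(t)$ for some $t\in(0,1]$. Let $\dot\chi(u)$ be, respectively, that coordinate of $v$ or $\int_0^ta_0\ell$.

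\begin{lemma}\label{l3}
There is a constant $B_0$ such that, for every $P\in\cP_p$ and every such $\chi$, some $W_\chi\in B_0\cW$ satisfies $\cI(W_\chi,\cdot)=\dot\chi$.
\end{lemma}

\begin{theorem}\label{t3}
$\displaystyle\sup_{P\in\cP_p}E\Big[|\hat\gamma_n-\gamma_0|+\sup_t|\hat A_n(t)-A_0(t)|\Big]\leq Bn^{-1/2}$.
\end{theorem}

To obtain a normal limit, we make one correction step. Its instrument is chosen by a minimax rule, in the spirit of \cite{hw21}. Let $\Psi_n$ consist of $\hat\psi_n$ and all $\psi\in\Psi$ with $\sup_{W\in\cW}|\pp_nU(\psi,W)|\leq n^{-1/2}\log n$. Let $(\hat\chi_n,\hat W_\chi)$ minimize, to within $1/n$,
\begin{equation}\label{e.step}
\sup_{\psi\in\Psi_n}|\chi(\psi)+\pp_nU(\psi,W)-x|\qquad\mbox{over }(x,W)\in\re\times B_0\cW .
\end{equation}

\begin{theorem}\label{t4}
If the inequalities in C1 are strict at $\psi_0$, then
\[
\sqrt n\,[\hat\chi_n-\chi(\psi_0)]=\sqrt n\,\pp_nU(\psi_0,W_\chi)+o_P(1).
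\]
For finitely many distinct $\chi$, the limit is mean zero normal with a nonsingular covariance matrix. This matrix is estimated consistently by the empirical second moments of the $U(\hat\psi_n,\hat W_\chi)$.
\end{theorem}

\begin{remark}
Theorem~\ref{t4} does not use C2. It therefore provides a Wald test, with a chi-square null limit, of the hypothesis $\alpha_0=0$, $\eta_0=0$ that there is no change-point.
\end{remark}

\section{The minimax rate}
Define
\[
\mathcal R_n=\inf_{\tilde\gamma,\tilde A}\ \sup_{P\in\cP_p^\infty}E\Big[|\tilde\gamma-\gamma_0|+\sup_t|\tilde A(t)-A_0(t)|\Big],
\]
where the infimum is over all estimators, possibly randomized. Since the baseline is smooth on $\cP^\infty_p$, any loss of rate is due to the transformation and the covariate paths.

\begin{theorem}\label{t5}
(i) Under D3, $\mathcal R_n=n^{-\min\{1/2,\,2/(p+2)\}+o(1)}$. For $p\geq2$, the lower bound holds for $A_0(1)$ alone. If also $d\geq2$, it holds for $\beta_0$ alone.

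(ii) If $\dot G$ is rational, then $\mathcal R_n=n^{-1/2+o(1)}$ for every $p$.
\end{theorem}

Part (i) rests on two lemmas. In the first, about $k$ visits locate $H$ to within about $k^{-1/p}$. On an interval of that length, a Pad\'e approximant of degree $k$ matches $\dot G$ to order $2k$. Its denominator supplies the weight $q_\psi$.

\begin{lemma}\label{l4}
Assume D3 and $p\geq2$. For all large $k$ there is a surrogate with $\varepsilon=k^{-2k/p+o(k)}$ and $\sigma^2=k^{(1-2/p)k+o(k)}$.
\end{lemma}

In the second, a change of parameter is hidden by a change in the composition of the risk set that no $k$ visits can detect.

\begin{lemma}\label{l5}
Assume D3, and let $m=2k+1\geq3$. There are $P_0,P_1\in\cP_p^\infty$, with the same law of $(Z,Y)$ and with Lipschitz paths, whose values of $A(1)$ differ by at least $c^mm^{-m/p}$ and which have the following properties.

(i) Given any set of at most $k$ visit times, the observed data have the same law under $P_0$ and $P_1$.

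(ii) If $p\geq2$, the chi-square divergence of the law of one observation under $P_1$ from that under $P_0$ is at most $m^{-m(p+2)/(2p)}$.

If $d\geq2$, the same holds with the second coordinate of $\beta$ in place of $A(1)$.
\end{lemma}

Part (i) of the lemma immediately shows that the unbounded number of visits in A3 is essential.

\begin{corollary}\label{c1}
Replace A3 by any visit process that is independent of $(T,C,Z,Y)$ and has a bounded number of points. Under D3, the baseline $A_0$ is then not identifiable, even for Lipschitz paths with known law. If $d\geq2$, neither is $\beta_0$.
\end{corollary}

\section{Other visit processes and open questions}
Suppose that, given $(T,C,Z,Y)$, the visits before $V$ have a known intensity $\rho^*(t)\in[1/L,L]$ determined by $Y$ and the record before $t$. Multiply each subject's $U$ and $K$ by the likelihood ratio
\[
\exp\Big\{\int_0^V(\rho^*(t)-3\rho)dt\Big\}\prod_{\text{visits }t<V}\frac{3\rho}{\rho^*(t)} .
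\]
Their expectations are then the same as under A3. The ratio is at most exponential in the number of visits, and every moment bound in section~8 tolerates such a factor. Hence the upper bounds remain valid. Replacing $\rho^*$ by an estimate with uniform error $O_P(n^{-1/2})$, as in a regular parametric model, changes $\pp_nU$ uniformly by $O_P(\sigma n^{-1/2})$. The rates in probability for $\hat\gamma_n$ and $\hat A_n$ are thus unchanged.

Several questions remain. We have not obtained the exact root-$n$ rate with a nonparametric visit intensity. We make no claim of efficiency and have not studied computation. The surrogate of lemma~\ref{l4}, in particular, relies on rare subjects with many visits, and its purpose is to determine the exponent. The $n^{o(1)}$ factors are not identified. Finally, lemma~\ref{l5} uses censoring that depends on the covariate path, as A1 and \cite{ks} allow. Faster rates may be possible when censoring is independent of $Z$.

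\section{Proofs}

{\it Proof of theorem~\ref{t1}.}
Fix $(Z,Y)$ and the regime. The $i$th elementary symmetric function of $\phi_1,\ldots,\phi_N$ has modulus at most $(\sum_l|\phi_l|)^i/i!$. Suppose $f$ has degree $J\leq\infty$, and is holomorphic with $|f|\leq B_f$ on the closed disc of radius $\varrho$ about $H^\circ_\psi(t)$. The inequalities of Cauchy and H\"older give
\begin{equation}\label{e.bound}
|\cT_{\psi,t}f|\leq B_f\sum_{i=0}^{N\wedge J}\Big(\varrho^{-1}\sum_l|\phi_l|\Big)^i,\qquad
\sum_l|\phi_l|\leq Bv_p(Z;t)N^{1-1/p}.
\end{equation}

For (i), let $s^\circ$ be the last point of $\Pi_1\cup\{0\}$ strictly before $s$, and put
$\phi(s)=\rho^{-1}a(s)(e^{\gamma'X(s)}-e^{\gamma'X(s^\circ)})$.
This process is bounded and predictable, $\phi(t_i)=\phi_i$, and $\rho\int_0^t\phi=H_\psi(t)-H^\circ_\psi(t)$. For $f(x)=e^{zx}$ we thus have
\[
\cT_{\psi,t}f=e^{zH_\psi(t)}\cdot e^{-z\rho\int_0^t\phi}\prod_{i=1}^N(1+z\phi(t_i)).
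\]
The second factor is the stochastic exponential of the integral of $z\phi$ against the compensated Poisson process. On $[0,t]$ it is dominated by $B^{N+1}$ for $|z|\leq1$, so it is a martingale with mean one. Differentiating at $z=0$ proves (i) for polynomials.

For general $f$, choose $\varrho$ so that $f$ is holomorphic near the closed $\varrho$-neighborhood of $[ct,Bt]$. By Runge's theorem, $f$ is a uniform limit of polynomials on this convex set. Since $E[B^NN^{(1-1/p)N}]<\infty$ for every $B$, the bound~(\ref{e.bound}) lets us pass to the limit.

For (ii) under D2, use~(\ref{e.bound}) with a fixed $\varrho$. This gives $F_t=B^{N+1}N^{(1-1/p)N}$. Its second moment is finite because $N!\geq(N/e)^N$ and $2-2/p<1$.

Under D2$'$, $\Lambda$ is holomorphic for $\mathrm{Re}\,x>0$, where $|\dot\Lambda|\leq E\Theta$ and $|\Lambda(x)|\geq\Lambda(\mathrm{Re}\,x)-|\mathrm{Im}\,x|E\Theta$. Hence $\dot G=-\dot\Lambda/\Lambda$ is bounded and holomorphic on $\{0<\mathrm{Re}\,x<B,\ |\mathrm{Im}\,x|<c\}$. Taking $\varrho=ct$ gives $F_t=B^{N+1}(N/t)^{(1-1/p)N}$, and
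\[
EF_t^2\leq\sum_{i\geq0}B^{i+1}\,t^{(2/p-1)i}\,\frac{i^{(2-2/p)i}}{i!}
\]
is bounded in $t\leq1$. For a fixed polynomial, the bound~(\ref{e.bound}) is polynomial in $N$.

Finally, add to $\psi$ a complex perturbation of sufficiently small, fixed norm. This moves $H^\circ_\psi(t)$ by at most $\varrho/2$ and preserves the bound on $\sum_l|\phi_l|$. The bounds above therefore persist, with larger constants. Cauchy's inequality along complex lines in $\psi$, together with the convexity of $\Psi$, gives the Lipschitz bounds. $\Box$

\medskip
{\it Proof of lemma~\ref{l1}.}
Young's convolution inequality, applied to $e^{-Mt/2}|D(t)|$, gives
\[
\int_0^Ve^{-Mt}|D(t)|\int_0^t|D(s)|ds\,dt\leq\frac2M\int_0^Ve^{-Mt}D^2dt .
\]
With $M=4B_1^2$, it follows that $\int_0^Ve^{-Mt}D\,\Xi\,dt\geq(2B_1)^{-1}e^{-M}\int_0^VD^2dt$. Since $P[V=1|Z,Y]\geq c$,
\begin{equation}\label{e.coer}
E\Big[\int_0^Ve^{-Mt}D\,\Xi\,dt\,\Big|\,Y\Big]\geq cE[\|D\|_2^2|Y].
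\end{equation}
By B2, $E[\|D\|_2^2|Y]\geq|b|^2/L$. Also $\|e\|_2\leq\|D\|_2+L|b|$. Hence $E[\|D\|_2^2|Y]\geq c(|b|^2+\|e\|_2^2)$.

It remains to replace $D$ by $q(b'\bar Z+e)$ on the left of~(\ref{e.coer}). Summing increments along progressions of step $s$ shows that $\int_0^1|Z(t)-Z(t-s)|^pdt\leq2sL^p$. Therefore $\|\bar Z-Z\|_2^2\leq2L\|\bar Z-Z\|_p\leq B\omega^{1/p}$. Since $\|\Xi\|_2\leq2B_1\|D\|_2$, the replacement changes the left side by at most
$B(c_*+\omega^{1/(2p)})E[\|D\|_2^2|Y]$,
where $B$ does not depend on $c_*,\omega\leq1$. Choose these two constants small. $\Box$

\medskip
{\it Proof of lemma~\ref{l2}.}
Given $(T,C,Z,Y)$, the process $\Pi_2$ is independent of the surrogate, and $\tilde W(t)$ uses only points strictly before $t$. Compensating the sum over $\Pi_2$ gives
\begin{equation}\label{e.cond}
E[U(\psi,W)|T,C,Z,Y]=I\Big\{\delta\bar W(V)q_\psi(V)-\int_0^V\bar Wf_\psi g_\psi dt\Big\}.
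\end{equation}
By A1, the first term has the same mean as $I\int_0^V\bar Wq_\psi\lambda_0dt$. Now S1 gives $|PU+\Phi|\leq B\varepsilon$.

Let $N_2$ be the number of points of $\Pi_2$ before $V$. Let $\Omega$ be the random measure with mass $B(1+N_2)F_t$ at each such point $t$, and also at $t=V$ if $\delta=1$. Then $F=\Omega[0,1]$ is an envelope for $U$, and $PF^2\leq B\sigma^2$ by independence. By S2,
\begin{equation}\label{e.lip}
|U(\psi_1,W_1)-U(\psi_2,W_2)|\leq F\big(\|\psi_1-\psi_2\|_\infty+|w_1-w_2|\big)+\Big(F\int(h_1-h_2)^2d\Omega\Big)^{1/2}.
\end{equation}

We use two entropy bounds from \cite{vw96}, theorems~2.7.1 and~2.7.5. A H\"older ball of order $s$ on $[0,1]$ has entropy $O(\epsilon^{-1/s})$ in the supremum norm. The monotone functions into $[0,1]$ have entropy $O(\epsilon^{-1})$ in $L_2(Q)$, uniformly over probability measures $Q$.

If $\|h\|_{[\bar p]}\leq1$, then $v(t)=v_{\bar p}(h;t)^{\bar p}$ is monotone and $|h(t)-h(s)|^{\bar p}\leq|v(t)-v(s)|$. Thus $h$ is the composition of a H\"older function of order $1/\bar p$ with $v$. Approximating the former to within $\epsilon$ and the latter to within $\epsilon^{\bar p}$ shows that these $h$ have $L_2(Q)$ entropy $O(\epsilon^{-\bar p})$, uniformly in $Q$; compare \cite{d92}.

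For a finitely supported law $Q$ of one observation, apply this with the probability measure $Q[F\Omega(\cdot)]/QF^2$. By~(\ref{e.lip}), the class of functions $U$ has $L_2(Q)$ entropy $O(\epsilon^{-\bar p})$ at radius $\epsilon\|F\|_{Q,2}$. Its uniform entropy integral is thus bounded, since $\bar p<2$. The required measurability holds because $\Psi$ is separable and, in suprema of finite sums, $h$ may be restricted to rational step functions. By theorems~2.5.2 and~2.14.1 of \cite{vw96}, such a class is Donsker and satisfies
\[
E\sup_{\Psi\times\cW}|(\pp_n-P)U|\leq B(PF^2)^{1/2}n^{-1/2}.
\]
Comparing the criterion at $\hat\psi_n$ and at $\psi_0$ gives $\Delta(\hat\psi_n)\leq B\varepsilon+2\sup|(\pp_n-P)U|+1/n$. This proves the first part of~(\ref{e.basic}), for minimization over either $\Psi$ or $\Psi^\infty$.

For the second part, write $u_\psi=(v,\ell)$ with $v=(v_\alpha,v_\eta,v_\beta)$. Apply lemma~\ref{l1} to $D=v'X+\ell$ and $\Xi=\lambda_\psi-\lambda_0$. Here $(b,e)=(v_\beta,\ell)$ when $Y\leq\zeta_-$, and $(b,e)=(v_\beta+(0,v_\eta),\ell+v_\alpha)$ when $Y>\zeta_+$. By B1,
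\[
c\|u_\psi\|_2^2\leq\Phi(\psi,u_\psi)\leq\Delta(\psi)\|u_\psi\|_* .\quad\Box
\]

\medskip
{\it Proof of theorem~\ref{t2}.}
Take $\hat q=1$ and $\hat f=\cT_{\psi,t}R$, where the polynomial $R$ is within $\varepsilon$ of $\dot G$ on the range of $H_\psi$. By theorem~\ref{t1}, this is a surrogate with finite $\sigma$. Letting $\varepsilon$ decrease slowly with $n$ proves the first assertion. Consistency follows from~(\ref{e.basic}), because $\|u_\psi\|_*\leq B$ and because $L_2$ convergence of uniformly Lipschitz functions implies uniform convergence.

Let $\lambda^0$ and $\lambda^1$ be the hazards of the two regimes at $\psi_0$. As in~(\ref{e.cond}),
\[
E[K(\psi_0)|Y]=\pm\frac12E\Big[\int_0^Ve^{-Mt}(\alpha_0+\eta_0'\bar Z_2)(\lambda^1-\lambda^0)dt\,\Big|\,Y\Big]+O(\varepsilon_*),
\]
with the plus sign exactly when $Y>\zeta_0$. By lemma~\ref{l1} and C2, the expectation on the right is at least $c$. Fix $\varepsilon_*$ small. By theorem~\ref{t1}(ii), given $Y$, the variable $K(\psi)$ has bounded variance and a mean that is Lipschitz in $\psi$. For $\psi$ in a fixed neighborhood of $\psi_0$, this mean is therefore at least $c$ when $Y>\zeta_0$ and at most $-c$ when $Y\leq\zeta_0$.

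Condition on all the $Y_i$ and on the subjects with $I=1$. This fixes $\hat\psi_n$, which we may assume lies in that neighborhood, and leaves the other subjects independent. Order those with $Y_i\in(\zeta_0,\zeta_+]$ by $Y_i$. Let $N_x$ be the number with $Y_i\leq\zeta_0+x/n$, where we may assume $\zeta_0+x/n\leq\zeta_+$.

If $\hat\zeta_n>\zeta_0+x/n$, then some partial sum of the ordered $K_i(\hat\psi_n)$ with at least $N_x$ terms is nonpositive. By the H\'ajek--R\'enyi inequality, this has conditional probability at most $B/N_x$. Since $N_x$ is binomial with mean at least $x/L$, we have $P[N_x<x/(2L)]\leq4L/x$. The argument to the left of $\zeta_0$ is the same. Hence $P[n|\hat\zeta_n-\zeta_0|>x]\leq B/x+o(1)$, uniformly over $\cP_p$. $\Box$

\medskip
{\it Proof of lemma~\ref{l3}.}
The form $\cI$ is bounded for $\|\cdot\|_2$. Applying lemma~\ref{l1} to $(D,\cL D)$, as at the end of the proof of lemma~\ref{l2}, gives $\cI(u,u)\geq c\|u\|_2^2$. By the Lax--Milgram theorem, there is a $W=(w,h)$ with $\|W\|_2\leq B$ and $\cI(W,\cdot)=\dot\chi$.

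Write $\dot\chi(0,\ell)=\int h^*\ell$, where $h^*$ is $0$ or $a_0\ind_{[0,t]}$. By Fubini's theorem, for almost every $s$,
\begin{align*}
h^*(s)={}&h(s)\,e^{-Ms}E[I\ind\{V\geq s\}\lambda_0(s)]+e^{-Ms}E[I\ind\{V\geq s\}\lambda_0(s)w'\bar X(s)]\\
&+E\Big[Ig_0(s)\int_s^1\ind\{V\geq x\}\bar W(x)\ddot G(H_0(x))g_0(x)dx\Big].
\end{align*}
The norm $\|\cdot\|_{[\bar p]}$ is submultiplicative and is dominated by both $\|\cdot\|_{[p]}$ and $\|\cdot\|_{[1]}$. Bounds on it are preserved by expectations. The process $\bar X$ is Lipschitz, and the inner integral has total variation at most $B\|W\|_2$. Thus $h^*$, the coefficient of $h(s)$ and the last two terms all have $\|\cdot\|_{[\bar p]}$ norm at most $B$. The coefficient of $h(s)$ is at least $c$. Solving for $h$ gives a version with $\|h\|_{[\bar p]}\leq B$. $\Box$

\medskip
{\it Proof of theorem~\ref{t3}.}
With $D=\log(g_\psi/g_0)$, Taylor's theorem and D1 give $|\lambda_\psi-\lambda_0-\cL D|(t)\leq B(D(t)^2+\|D\|_2^2)$. Hence, uniformly over $\psi\in\Psi$, $W\in B_0\cW$ and $\chi$,
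\begin{equation}\label{e.lin}
\Phi(\psi,W)=\cI(W,u_\psi)+O(\|u_\psi\|_2^2),\qquad
\chi(\psi)-\chi(\psi_0)=\cI(W_\chi,u_\psi)+O(\|u_\psi\|_2^2).
\end{equation}
By~(\ref{e.basic}), $\|u_\psi\|_2^2\leq B\Delta(\psi)$. Taking $W=W_\chi$ gives $\sup_\chi|\chi(\psi)-\chi(\psi_0)|\leq B\Delta(\psi)$. Now use the first part of~(\ref{e.basic}) with $\varepsilon=0$ and $\sigma\leq B$. $\Box$

\medskip
{\it Proof of theorem~\ref{t4}.}
For bounded, uniformly Lipschitz $\ell$, we have $\sup|\ell|\leq B\|\ell\|_2^{2/3}$ and $v_{\bar p}(\ell;1)\leq B(\sup|\ell|)^{1-1/\bar p}$. So $\|u_\psi\|_*\leq B\|u_\psi\|_2^\kappa$ for some $\kappa\in(0,1)$, and~(\ref{e.basic}) gives
\begin{equation}\label{e.interp}
\|u_\psi\|_2\leq B\Delta(\psi)^{1/(2-\kappa)}.
\end{equation}
On $\Psi_n$ we have $\Delta=O_P(n^{-1/2}\log n)$ uniformly, and hence $\|u_\psi\|_2^2=o_P(n^{-1/2})$ uniformly. Recall that $PU=-\Phi$. By the Donsker property, (\ref{e.lip}) and~(\ref{e.lin}), uniformly on $\Psi_n\times B_0\cW$,
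\begin{equation}\label{e.exp}
\chi(\psi)+\pp_nU(\psi,W)=\chi(\psi_0)+\pp_nU(\psi_0,W)+\cI(W_\chi-W,u_\psi)+o_P(n^{-1/2}).
\end{equation}
Taking $W=W_\chi$ shows that the minimum in~(\ref{e.step}) is $o_P(n^{-1/2})$. Since $\psi_0\in\Psi_n$ with probability tending to one,
\begin{equation}\label{e.hat}
\hat\chi_n=\chi(\psi_0)+\pp_nU(\psi_0,\hat W_\chi)+o_P(n^{-1/2}).
\end{equation}

Fix $u=(v,\ell)$ with $\ell$ Lipschitz. The parameter $\psi$ with $u_\psi=u/\sqrt n$ lies in $\Psi$ for large $n$, and in $\Psi_n$ with probability tending to one. Evaluating~(\ref{e.exp}) there with $W=\hat W_\chi$, and subtracting~(\ref{e.hat}), gives $\cI(W_\chi-\hat W_\chi,u)=o_P(1)$. Such $u$ are dense for $\|\cdot\|_2$, and $\cW$ is totally bounded for that norm. The convergence is therefore uniform over $u\in2B_0\cW$. Taking $u=W_\chi-\hat W_\chi$ yields $\|\hat W_\chi-W_\chi\|_2=o_P(1)$.

The finite measure $P[F\Omega(\cdot)]$ is absolutely continuous, because failure and visit times have densities. By~(\ref{e.lip}) and bounded convergence, $U(\psi,W)$ is thus $L_2(P)$ continuous on $\Psi\times B_0\cW$ for the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$. Since $PU(\psi_0,\cdot)=0$, the Donsker property lets us replace $\hat W_\chi$ by $W_\chi$ in~(\ref{e.hat}). Products of members of a Donsker class with square integrable envelope form a Glivenko--Cantelli class (lemma~2.10.14 of \cite{vw96} and polarization). This gives the consistency of the covariance estimator.

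Finally, let $W$ be a nontrivial linear combination of the $W_\chi$. By~(\ref{e.cond}) and the variance formula for counting process martingales, $PU(\psi_0,W)^2\geq E[I\int_0^V\bar W^2\lambda_0dt]$. The right side is positive, since $\cI(W,\cdot)\neq0$. $\Box$

\medskip
{\it Proof of lemma~\ref{l4}.}
Let $m=\lceil k/\log k\rceil$ and $J=k+m$. For a center $x\geq0$, D3 gives $\dot G(x+z)=\int(1+sz)^{-1}\mu_x(ds)$, where $\mu_x$ is a positive measure on $[0,1/y_0]$ of mass at most $\dot G(0)$. Gaussian quadrature provides nodes $s_1,\ldots,s_k$ in this interval, and positive weights $w_i$, that reproduce the moments of $\mu_x$ of orders below $2k$. Expanding in geometric series gives
\begin{equation}\label{e.pade}
\Big|\dot G(x+z)-\sum_{i=1}^k\frac{w_i}{1+s_iz}\Big|\leq4\dot G(0)(|z|/y_0)^{2k},\qquad|z|\leq y_0/2 .
\end{equation}
Let $Q^0(z)=\prod_i(1+s_iz)$, and let $Q^1$ be the Taylor polynomial of $1/Q^0$ of degree $m$ at zero. Put
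\[
Q_x=Q^0Q^1,\qquad R_x(z)=Q_x(z)\sum_i\frac{w_i}{1+s_iz}.
\]
Both are polynomials of degree at most $J$. The coefficient of $z^i$ in $Q^1$ has modulus at most $2^{k+i}y_0^{-i}$, so both are bounded by $B^k$ on any fixed bounded subset of the plane.

On the disc of radius $\varrho_k=y_0m/(2k)$, we have $e^{-m}\leq|Q^0|\leq e^m$. For $|z|\leq Bm^{-1/p}$, the ratio $|z|/\varrho_k$ tends to zero. Cauchy's inequality and~(\ref{e.pade}) therefore give, uniformly over such $z$ and over $x$,
\begin{equation}\label{e.local}
|Q_x(z)-1|\leq2e^{2m}(|z|/\varrho_k)^{m+1}\to0,\qquad
|R_x(z)-Q_x(z)\dot G(x+z)|\leq k^{-2k/p+o(k)} .
\end{equation}

We use $\Pi_3$ to choose the center. Let $\mathcal E_t$ be the event that each interval $((i-1)/m,i/m)$ with $1\leq i\leq mt$ contains a point of $\Pi_3$. Then $P(\mathcal E_t)\geq(c/m)^m\geq B^{-k}$. Let $H^\bullet_\psi(t)$ be the carried-forward integral based on $\Pi_3$. On $\mathcal E_t$, the points of $\Pi_3$ divide $[0,t]$ into gaps of lengths $l_i\leq2/m$. If $o_i$ is the oscillation of $Z$ on the $i$th closed gap, then
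\[
|H_\psi(t)-H^\bullet_\psi(t)|\leq B\sum_il_io_i\leq B\Big(\sum_il_io_i^p\Big)^{1/p}\leq Bm^{-1/p}.
\]
The functions $\tau_x(y)=(1-m|y-x|)_+$, for $x\in\{0,1/m,2/m,\ldots\}$, sum to one on $[0,\infty)$. Define
\[
\hat q_\psi(t)=\frac{\ind\{\mathcal E_t\}}{P(\mathcal E_t)}\sum_x\tau_x(H^\bullet_\psi(t))\,\cT_{\psi,t}[Q_x(\cdot-x)],
\]
and define $\hat f_\psi(t)$ in the same way with $R_x$ in place of $Q_x$. By theorem~\ref{t1}(i), $q_\psi$ and $f_\psi$ are averages of $Q_x(H_\psi-x)$ and $R_x(H_\psi-x)$ under one probability distribution on centers with $|H_\psi-x|\leq Bm^{-1/p}$. So~(\ref{e.local}) gives S1.

For S2, use~(\ref{e.bound}) with $\varrho=1$ and the inequality $N^i\leq i!\,e^N$. Lipschitz constants are handled as in theorem~\ref{t1}, and $\tau_x$ contributes an extra factor of at most $Bm$. We may thus take $F_t=B^{k+N}[(N\wedge J)!]^{1-1/p}$. Since $p\geq2$,
\[
EF_t^2\leq B^k(J!)^{1-2/p}\sum_{i\geq0}B^i\frac{(i\wedge J)!}{i!}\leq B^k(J!)^{1-2/p}=k^{(1-2/p)k+o(k)},
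\]
where the second step uses $J!/i!\leq1/(i-J)!$ for $i>J$. $\Box$

\medskip
{\it Proof of lemma~\ref{l5}.}
We first specify the covariates. Let $Y$ have a fixed law satisfying B1. Independently, let $\xi$ be uniform on $\{-1,1\}^d$ and $S$ uniform on $\{0,1\}^m$. Divide $[0,1/2]$ into $m$ equal blocks. On block $i$, the first coordinate of $Z$ is $S_im^{-1/p}$ times a fixed smooth unimodal bump of height one, rescaled to the block and vanishing at its ends. The other coordinates are zero there. On $[1/2,1]$, let $Z(t)=(2t-1)\xi$. Then $v_p(Z;1/2)^p\leq2$, and A2 and B2 hold for $L$ large.

Under $P_0$, let $\alpha=1$, $\eta=0$, $\beta=(1,0,\ldots,0)'$ and $a=1$. Let $C$ be an independent standard exponential variable truncated at $1$. Under $P_1$, keep the same threshold and make one of two changes: add $\vartheta e^{-1/(t-1/2)}\ind\{t>1/2\}$ to $a$, or add $\vartheta$ to the second coordinate of $\beta$. Here
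\[
\vartheta=B_2^{-m}m^{-m/p},
\]
where $B_2$ is a large constant on which the constants $B$ below do not depend. By Cauchy's inequality, the $i$th derivative of $e^{-1/t}$ on $t>0$ is at most $3^i(i!)^2$ in modulus. Both parameters therefore lie in $\Psi^\infty$. It remains to define the censoring under $P_1$.

Condition on $(Y,\xi)$, and use subscripts $0$ and $1$ for the two parameters. The hazards agree on $[0,1/2]$. On $[1/2,1]$, the functions $g_0$ and $g_1$ do not depend on $S$. For $S=s$ and $|s|=\sum_is_i$, we have there
\[
H_1(t,s)=x_{|s|}(t),\qquad x_l(t)=x_0(t)+lb,\qquad cm^{-1/p}\leq mb\leq Bm^{-1/p},
\]
where $b$ is the contribution of one bump. The functions $H_0$, $\lambda_0$ and $\lambda_1$ also depend on $s$ only through $|s|$. Both $H_1-H_0$ and $\lambda_1-\lambda_0$ are $O(\vartheta)$ in $C^1[1/2,1]$ and vanish at $t=1/2$. Put
\[
\pi_0(t,s)=P_0[S=s,V\geq t]=2^{-m}e^{-t}\Lambda(H_0(t,s)).
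\]

For a polynomial $Q$ of degree at most $k$, define the signed mass function
\[
\nu_t^Q(s)=\frac{(-1)^{|s|}Q(x_{|s|}(t))}{b^m\,m!}.
\]
Then $\sum_s\nu^Q_t(s)f(x_{|s|})$ is $(-1)^m$ times the divided difference of $Qf$ at $x_0,\ldots,x_m$. This divided difference vanishes on polynomials of degree below $m$, and equals $(-1)^m/\prod_l(x_l+y)$ on the function $x\mapsto1/(x+y)$. For every polynomial $R$ of degree at most $k$, D3 therefore gives
\begin{equation}\label{e.match}
\sum_s\nu^Q_t(s)R(x_{|s|})=0,\qquad
\sum_s\nu^Q_t(s)(R\dot G)(x_{|s|})=\int\frac{Q(-y)R(-y)}{\prod_{l=0}^m(x_l+y)}\mu(dy)\equiv\langle Q,R\rangle_t .
\end{equation}
The last expression is an inner product on these polynomials. Hence there is a unique $Q_t$ such that, for all $R$ of degree at most $k$,
\begin{equation}\label{e.riesz}
g_1(t)\langle Q_t,R\rangle_t=\sum_sR(x_{|s|}(t))\,[(\lambda_0-\lambda_1)\pi_0](t,s).
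\end{equation}
It is continuously differentiable in $t$, and $Q_{1/2}=0$. Write $\nu_t=\nu_t^{Q_t}$, with $\nu_t=0$ for $t<1/2$. For $t>1/2$ we have $\partial_t\nu_t=\nu_t^{Q_t^*}$, where $Q_t^*(x)=\partial_tQ_t(x)+g_1(t)\partial_xQ_t(x)$ also has degree at most $k$.

We next bound these polynomials. By D3, $\langle R,R\rangle_t$ is at least $B^{-m}$ times the integral of $R^2$ over a fixed interval. Expanding in the Legendre polynomials of that interval shows that $R$ and its derivative are bounded by $B^m\langle R,R\rangle_t^{1/2}$ on any fixed bounded subset of the plane. Taking $R=Q_t$ in~(\ref{e.riesz}) gives $\langle Q_t,Q_t\rangle_t^{1/2}\leq B^m\vartheta$. The weight in~(\ref{e.match}) has logarithmic derivative in $t$ bounded by $Bm$. Differentiating~(\ref{e.riesz}) for fixed $R$, and then taking $R=\partial_tQ_t$, gives the same bound for $\partial_tQ_t$. Thus $|Q_t|+|Q_t^*|\leq B^m\vartheta$ on fixed bounded sets.

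Let $Q\in\{Q_t,Q_t^*\}$ and $f\in\{1,\dot G\}$. Fix $j$ coordinates of $s$, and sum $\nu_t^Q(s)f(x_{|s|})$ over the others. Up to sign, the result is $(b^mm!)^{-1}$ times an $(m-j)$th difference of $Qf$ with step $b$. The function $\dot G$ is bounded and holomorphic for $\mathrm{Re}\,x>-y_0/2$. By Cauchy's inequality and $m!/(m-j)!\geq(m/e)^j$, this marginal has modulus at most
\begin{equation}\label{e.marg}
B^m\vartheta\,b^{-j}\frac{(m-j)!}{m!}\leq B^m\vartheta\,m^{j/p}.
\end{equation}

Now put $\pi_1=\pi_0+\nu$. Under $P_1$, let $C$ be independent of $T$ given the covariates, with
\[
P_1[C\geq t\,|\,S=s]=2^m\pi_1(t,s)/\Lambda(H_1(t,s)),\qquad0\leq t\leq1 .
\]
This function is continuous and equals $e^{-t}$ on $[0,1/2]$. By~(\ref{e.marg}) with $j=m$, it is within $(B/B_2)^m$ of $e^{-t}$ in $C^1[1/2,1]$. For $B_2$ large, it is therefore decreasing and at least $1/3$. So $P_1\in\cP_p^\infty$, and $P_1[S=s,V\geq t]=\pi_1(t,s)$.

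Under $P_i$, the joint law of $(V,\delta,S)$ has density $\lambda_i\pi_i$ for failures, density $-\partial_t\pi_i-\lambda_i\pi_i$ for censoring before time $1$, and mass $\pi_i(1,s)$ at $V=1$. Under $P_0$, each of these is at least $c2^{-m}$. The three differences between $P_1$ and $P_0$ are
\[
\Gamma_t\equiv\lambda_1\nu_t-(\lambda_0-\lambda_1)\pi_0,\qquad-\partial_t\nu_t-\Gamma_t,\qquad\nu_1 .
\]
Each depends on $s$ only through $|s|$. By~(\ref{e.match}) and~(\ref{e.riesz}), each annihilates the polynomials in $|s|$ of degree at most $k$. The symmetrization of a function of $j$ binary coordinates is a polynomial in $|s|$ of degree at most $j$. Hence the marginals of the three differences on any $j\leq k$ coordinates vanish. For $j>k$, they are at most $B^m\vartheta m^{j/p}$ by~(\ref{e.marg}).

The observed data are a function of $(V,\delta,Y,\xi)$, all visit times in $(0,1]$, and the $S_i$ of the blocks containing a visit. This proves (i). Under A3, exactly $j$ blocks contain a visit with probability at most $(3\rho)^j/j!$. For $p\geq2$, the chi-square divergence is thus at most
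\[
\sum_{m/2<j\leq m}\frac{(3\rho)^j}{j!}B^m\vartheta^2m^{2j/p}\leq B^m\vartheta^2m^{-(1-2/p)m/2}
=(B/B_2^2)^m\,m^{-m(p+2)/(2p)}.
\]
Taking $B_2$ large proves (ii). $\Box$

\medskip
{\it Proof of theorem~\ref{t5}.}
Even with complete data, the submodel with constant $a$ is regular and parametric, so $\mathcal R_n\geq cn^{-1/2}$. For $p<2$, theorem~\ref{t3} gives the matching upper bound. Assume from now on that $p\geq2$.

For the upper bounds, minimize over $\Psi^\infty$. Each derivative of $\ell=\log(a/a_0)$ is then bounded by a constant depending on its order. The Gagliardo--Nirenberg interpolation inequality gives $\sup|\ell|+\sup|\dot\ell|\leq B_\kappa\|\ell\|_2^\kappa$ for every $\kappa\in(0,1)$. So~(\ref{e.interp}) holds for every such $\kappa$. By~(\ref{e.basic}) and Jensen's inequality,
\[
\mathcal R_n\leq B_\kappa(\varepsilon+\sigma/\sqrt n)^{1/(2-\kappa)}
\]
for every $(\varepsilon,\sigma)$-surrogate.

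Under D3, use lemma~\ref{l4} with $k\log k\sim\{p/(p+2)\}\log n$. Then $\varepsilon$ and $\sigma/\sqrt n$ both equal $n^{-2/(p+2)+o(1)}$. If instead $\dot G=R/Q$ is rational and in lowest terms, then $Q$ has no zero on $[0,\infty)$. Choose a polynomial $Q^1$ with $|QQ^1-1|\leq c_*$ on the range of $H_\psi$. By theorem~\ref{t1}, the pair $\cT_{\psi,t}(QQ^1)$, $\cT_{\psi,t}(RQ^1)$ is a $(0,B)$-surrogate. Letting $\kappa\uparrow1$ proves both upper bounds.

For the lower bound in (i), apply lemma~\ref{l5} with the smallest odd $m\geq3$ such that $m^{m(p+2)/(2p)}\geq n$. The laws of the two samples have chi-square divergence at most $(1+1/n)^n-1\leq e-1$, and hence total variation distance below $2/3$. By Le Cam's two-point inequality, every estimator of $A(1)$ has mean absolute error at least
\[
c^{m}m^{-m/p}=n^{-2/(p+2)+o(1)}
\]
under one of the two laws. When $d\geq2$, the same argument applies to the second coordinate of $\beta$. $\Box$

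\end{document}
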